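\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[authoryear]{natbib}
\usepackage{enumitem}

\newcommand{\D}{\mathbf{D}}
\newcommand{\uvec}{\mathbf{u}}
\newcommand{\vvec}{\mathbf{v}}
\newcommand{\rvec}{\mathbf{r}}
\newcommand{\yvec}{\mathbf{y}}
\newcommand{\zvec}{\mathbf{z}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Ih}{\mathcal{I}_h}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sym}{sym}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

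\title{A block preconditioner for variable-viscosity Stokes flow and ice-sheet modeling: uniform eigenvalue bounds at a cost set by the local viscosity contrast}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each Picard or Newton step in a finite element simulation of ice flow is a Stokes problem with a strongly varying viscosity. The known eigenvalue bounds for the usual block preconditioner contain a viscosity-weighted \emph{inf-sup} constant, which can be small, and they leave the velocity block aside. We construct preconditioners for both the velocity block and the Schur complement, with eigenvalue bounds independent of the mesh size $h$ and of the viscosity, which may be any positive cellwise constant function. Their cost is bounded by a sum, over boxes of all dyadic sizes down to $h$, of the viscosity contrast near the box raised to any fixed power larger than $1/2$. It is linear in the number of unknowns if the viscosity and its reciprocal are bounded in $L^s$ for some $s>1$. For power-law fluids with $1<p<2$ and regularization parameter $\varepsilon\ge h^{2/p}$, the cost is linear at any iterate that approximates a solution of natural regularity to first order. Under alternative conditions, which include a weak lower bound on the strain rate, it is linear uniformly in $\varepsilon\ge0$. In these cases the linearized system can be solved, for any right-hand side, with linear work per digit. The results hold in exact arithmetic for Taylor-Hood and MINI elements on quasi-uniform meshes of a fixed polyhedral domain.
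\end{abstract}

\section{Introduction}\label{sec:intro}

Ice softens where it deforms quickly and stiffens where it hardly deforms at all. In ice-sheet models this is described by the Stokes equations with the viscosity
\begin{equation}\label{eq:glen}
\nu(\D\uvec)=\nu_0(\varepsilon^2+|\D\uvec|^2)^{\frac{p-2}{2}},\qquad 1<p<2,
\end{equation}
where $\D\uvec$ is the symmetric gradient of the velocity. Glen's law corresponds to $p=4/3$ and $\varepsilon=0$. The equations are linearized by the Picard or the Newton method, and in large simulations the linear systems must be solved iteratively. One would like the work per unknown to stay bounded as the mesh size $h$ and the regularization parameter $\varepsilon$ decrease.

A common choice is a block preconditioner in which the Schur complement $S$ is replaced by the viscosity-scaled pressure mass matrix $M_\nu$. Building on \citet{GO} and \citet{HNV}, \citet{HA} bounded the eigenvalues of $M_\nu^{-1}S$ for the law \eqref{eq:glen}. Their lower bound is the square of a weighted \emph{inf-sup} constant $c_\nu$, which they computed numerically and found to be almost independent of $\varepsilon$. Two things separate this from a bound on the work. The constant $c_\nu$ depends on the arrangement of stiff and soft regions, which is not known in advance. In addition, the velocity block needs a robust solver of its own.

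In this study we treat both blocks, with no assumption on $c_\nu$ or on the shape of the stiff regions. For every positive cellwise constant viscosity and every $\theta>1/2$, Theorem~\ref{thm:main} gives linear preconditioners with uniform eigenvalue bounds. They can be set up and applied in $O(W_\theta(\nu))$ operations, where
\begin{equation}\label{eq:W}
W_\theta(\nu)=\sum_{j=0}^{L}2^{jd}\int_\Omega\kappa(x,2^{-j})^\theta\,dx,\qquad h=2^{-L}.
\end{equation}
Here $d$ is the dimension, $\Omega$ has unit diameter, and $\kappa(x,r)$ is the ratio of the largest to the smallest viscosity within distance $r$ of $x$. The classical bounds charge each of the $N\simeq h^{-d}$ unknowns with the global contrast. In \eqref{eq:W} a large contrast is paid for only at the places and scales where it occurs.

For the law \eqref{eq:glen}, Theorem~\ref{thm:ice} gives three sufficient conditions for $W_\theta(\nu)=O(N)$. The first holds when $\varepsilon\ge h^{2/p}$ and the iterate is first-order accurate for a solution with the regularity assumed in the standard error analysis. The choice $\varepsilon=h^{2/p}$ does not reduce that order of accuracy \citep{Hirn}. The other two conditions allow every $\varepsilon\ge0$ and limit how strongly the strain rate may vanish. Throughout, the domain is a fixed Lipschitz polyhedron, the mesh is quasi-uniform but may be unstructured, and the elements are Taylor-Hood or MINI. The results concern the linear systems; the number of non-linear iterations is not estimated.

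Section~\ref{sec:problem} describes the discrete problem, and Section~\ref{sec:prec} reviews related work and outlines the construction. Section~\ref{sec:theory} proves the eigenvalue and cost bounds for a general viscosity. Section~\ref{sec:ice} applies them to power-law fluids, and Section~\ref{sec:summary} concludes.

\section{Problem Formulation}\label{sec:problem}

\subsection{Governing Equations}

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a connected Lipschitz polyhedron of diameter one. The velocity $\uvec$ and the pressure $\pi$ satisfy
\[
-\nabla\cdot\big(\nu(\D\uvec)\D\uvec\big)+\nabla\pi=\mathbf f,\qquad\nabla\cdot\uvec=0\quad\text{in }\Omega .
\]
The boundary consists of finitely many closed flat polygonal pieces $\Gamma_i$. Each is no-slip, free-slip or stress-free, and we let $Y_i$ be $\{0\}$, the tangent space of $\Gamma_i$, or $\mathbb R^d$ accordingly. At least one piece is no-slip. Velocity updates belong to
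\[
\mathcal V=\{\vvec\in H^1(\Omega)^d:\ \vvec\in Y_i\text{ on }\Gamma_i\text{ for all }i\}.
\]
The flow is called \emph{enclosed} if no piece is stress-free. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$, and $\|\cdot\|_U$ for the norm of $L^2(U)$. The Euclidean product is $\langle\cdot,\cdot\rangle$, and $\Omega(x,r)$ is the set of points of $\Omega$ within distance $r$ of $x$.

\subsection{Linearization}

At an iterate $\uvec^k$, the Picard ($\gamma=0$) and Newton ($\gamma=1$) methods lead to the symmetric form given by
\[
a'(\uvec^k)(\vvec,\vvec)=\int_\Omega\nu(\D\uvec^k)\Big(|\D\vvec|^2+\gamma(p-2)\frac{(\D\uvec^k:\D\vvec)^2}{\varepsilon^2+|\D\uvec^k|^2}\Big)dx .
\]
As in \citet[Lemma 2]{HA}, the Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:newton}
(p-1)\int_\Omega\nu(\D\uvec^k)|\D\vvec|^2dx\le a'(\uvec^k)(\vvec,\vvec)\le\int_\Omega\nu(\D\uvec^k)|\D\vvec|^2dx .
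\end{equation}

\subsection{Discretization}

\begin{assumption}\label{ass}
The mesh $\cT_h$ is conforming, simplicial and shape-regular. All cells have diameter comparable to $h=2^{-L}$, $L\ge1$, and each $\Gamma_i$ is a union of faces. The pair $V_h\times Q_h$, with $V_h\subset\mathcal V$, is the MINI or the Taylor-Hood $P2P1$ pair. In the latter case, the edges of each cell that are not contained in $\partial\Omega$ span $\mathbb R^d$. The ordinary, unweighted \emph{inf-sup} condition
\begin{equation}\label{eq:lbb}
c_0\|q\|\le\sup_{\vvec\in V_h}\frac{(q,\nabla\cdot\vvec)}{\|\nabla\vvec\|}
\end{equation}
holds for all $q\in Q_h$, with zero mean if the flow is enclosed.
\end{assumption}

These are the usual conditions for the two elements \citep{BBF}. Identifying finite element functions with their coefficient vectors, each non-linear step requires the solution of
\begin{equation}\label{eq:system}
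\begin{bmatrix}A&B^\top\\B&0\end{bmatrix}\begin{bmatrix}u\\\pi\end{bmatrix}=\begin{bmatrix}f_1\\f_2\end{bmatrix},
\end{equation}
where $A$ represents $a'(\uvec_h^k)$ and $\langle B\vvec,q\rangle=-(q,\nabla\cdot\vvec)$. The Schur complement $S=BA^{-1}B^\top$ satisfies
\begin{equation}\label{eq:schur}
\langle Sq,q\rangle=\sup_{\vvec\in V_h}\frac{(q,\nabla\cdot\vvec)^2}{\langle A\vvec,\vvec\rangle}.
\end{equation}

We write $X\lesssim Y$ for $X\le CY$, and $X\simeq Y$ if also $Y\lesssim X$. Symmetric matrices are compared as quadratic forms. Constants may depend on $\Omega$, the boundary conditions, the constants in Assumption~\ref{ass}, $p$ and other fixed exponents. They never depend on $h$, $\varepsilon$ or the viscosity. Arithmetic and integration are taken to be exact.

\section{Preconditioning}\label{sec:prec}

A block preconditioner for \eqref{eq:system} is built from approximations $\tilde A$ of $A$ and $\tilde S$ of $S$. For $\tilde S=M_\nu$, defined by $\langle M_\nu q,q\rangle=\|\nu^{-1/2}q\|^2$, \citet{HA} showed that the non-zero eigenvalues of $\tilde S^{-1}S$ lie between $c_\nu^2$ and $d/(1+\gamma(p-2))$. Weighted \emph{inf-sup} conditions are known in special situations, such as two fixed phases \citep{OR} and Muckenhoupt weights \citep{DRS}. The latter class excludes the simplest glacier, a parallel-sided slab, whose viscosity grows like the inverse square of the distance to the surface.

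The weighted BFBT and augmented Lagrangian preconditioners of \citet{RSG} and \citet{SSW} perform well for heterogeneous viscosities. Spectral coarse spaces give contrast-independent condition numbers for positive definite problems, but leave a coarse problem whose size depends on the coefficient \citep{GenEO}. To our knowledge, none of these methods has a proven linear cost for the viscosities considered below.

For scalar diffusion, graph algorithms give nearly linear cost for arbitrary cellwise constant coefficients \citep{BHV,ST}. This is unlikely to carry over to the symmetric gradient, since truss stiffness systems are as hard as general linear systems \citep{KZ}. Some dependence of the cost on $\nu$ is therefore to be expected. Recent work on the non-linear iteration, such as \citet{Loisel} and \citet{DGSW}, takes a fast or a direct linear solver as given.

Our construction writes a function redundantly as a sum of local functions on all scales. Korn's inequality on a small ball controls each coefficient, with the \emph{smallest} viscosity in the ball as weight. The energy of the corresponding function is bounded using the \emph{largest} viscosity. Each coefficient thus has its own condition number, essentially the local contrast. A recursion then visits each coefficient about as often as the square root of that number. To treat $S$ in the same way without nested solves with $A$, we use a least-squares form in the stress and the pressure.

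The tools have been used before in other settings. Redundant multilevel systems go back to \citet{Griebel}; for auxiliary meshes and spaces see \citet{Xu}. Recursive Chebyshev iteration is due to \citet{AV} and is central in \citet{ST}. A cost given by a sum of square roots of coordinatewise condition numbers is known for randomized accelerated coordinate descent \citep{AQRY,NS}, and Lemma~\ref{lem:inverse} is a deterministic, linear counterpart. Our least-squares form is of the type introduced by \citet{BLP}, and the stress basis is built as in \citet{TW}. The fast matrix product resembles that of \citet{BCR}.

\section{Theoretical Results}\label{sec:theory}

In this section $\nu$ is any positive function that is constant on each cell of $\cT_h$. We first introduce the multilevel functions and prove three lemmas.

\subsection{Multilevel decompositions}

Fix a triangulation $\cT_0$ of $\Omega$ that resolves the pieces $\Gamma_i$. Let $\cT_j$, $0<j<L$, be its shape-regular uniform refinements, and let $\cT_L=\cT_h$, which need not refine $\cT_{L-1}$. Put
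\[
h_j=2^{-j},\qquad n_j=L-j+1,\qquad\text{so that}\quad\sum_jn_j^{-2}<2 .
\]
Let $x_T$ be the barycenter of a cell $T$. The \emph{parent} of $T\in\cT_j$ is a chosen cell of $\cT_{j-1}$ containing $x_T$. The \emph{aggregate} $\tilde T$ is the union of the descendants of $T$ in $\cT_h$. The aggregates of one level partition $\Omega$, and $\tilde T$ lies within $Ch_j$ of $x_T$. For $T\in\cT_j$ define
\[
\Omega_T(a)=\bigcup\{\tilde T':\ T'\in\cT_j,\ |x_{T'}-x_T|\le ah_j\}.
\]
This set lies between $\Omega(x_T,(a-C)h_j)$ and $\Omega(x_T,(a+C)h_j)$. If $a$ is large, it is contained in the corresponding set of the parent.

We fix a large constant $a_0$ and then a sufficiently larger constant $a$. Let $\kappa_T$ be the ratio of the maximum to the minimum of $\nu$ on $\Omega_T(a)$. All these extrema can be computed in $O(N)$ operations, from fine to coarse. For $0<\theta'<\theta$ we have
\begin{equation}\label{eq:sum}
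\sum_{j=0}^L\sum_{T\in\cT_j}(n_j^7\kappa_T)^{\theta'}\lesssim W_\theta(\nu).
\end{equation}
Indeed, by Young's inequality each term is at most $\kappa_T^\theta+n_j^{C}$, and $\sum_jn_j^Ch_j^{-d}\lesssim N\lesssim W_\theta(\nu)$. Moreover, for a fixed $j_0$ we have $\kappa_T\le\kappa(x,h_{\max(j-j_0,0)})$ for all $x\in T$.

A family of functions is \emph{local on level $j$} if each member is attached to a cell $T\in\cT_j$ and supported within $Ch_j$ of $x_T$, with boundedly many members per cell. For a member with index $\mu$ we write $\Omega_\mu=\Omega_T(a_0)$. These sets contain the supports, have bounded overlap on each level, and equal $\Omega$ on level $0$. A matrix indexed by families of level $j$ or $j-1$ is \emph{local} if its entries vanish whenever the two cells are more than $Ch_j$ apart. We use three families on each level.

\emph{Velocities.} Let $\Ih$ be piecewise linear nodal interpolation on $\cT_h$. Let $Y(z)$ be the intersection of the $Y_i$ with $z\in\Gamma_i$, and $Y(z)=\mathbb R^d$ for interior points. For $j<L$ take the functions
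\[
\varphi_\lambda=h_j^{1-d/2}(\Ih\hat\psi_z)\,\yvec ,
\]
where $\hat\psi_z$ is the hat function of a vertex $z$ of $\cT_j$ and $\yvec$ runs through an orthonormal basis of $Y(z)$. For $j=L$ take the standard basis of $V_h$, multiplied by $h^{1-d/2}$. Each function is attached to a cell containing its node. Then $\varphi_\lambda\in V_h$ and $\|\nabla\varphi_\lambda\|\lesssim1$. The spans $V_j$ are nested, with local prolongation matrices. Linear independence is not needed.

\emph{Pressures.} On every level take $\psi_\mu=h_j^{-d/2}\Ih\hat\psi_z$. Then $\|\psi_\mu\|\lesssim1$, and the spans $Q_j$ are nested and contain the constants.

\emph{Stresses.} Let $\Sigma_j$ consist of the tensor fields that agree, on each aggregate of level $j$, with some element of $\D V_j+Q_j\bI$. These spaces are nested and have bounded dimension per aggregate. Let the $\chi_\mu$ of level $j$ be an $L^2$-orthonormal basis of the orthogonal complement of $\Sigma_{j-1}$ in $\Sigma_j$, where $\Sigma_{-1}=\{0\}$. For $j\ge1$ we choose each $\chi_\mu$ with support in one aggregate of level $j-1$, and attach it to a child of that cell. For such $\chi_\mu$,
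\begin{equation}\label{eq:orth}
(\chi_\mu,\bI)=0,\qquad(\chi_\mu,\D\varphi_\lambda)=0\quad\text{if $\lambda$ has level less than $j$.}
\end{equation}
The $\chi_\mu$, and orthonormal bases of $\Sigma_j$ on the aggregates, are computed from fine to coarse. This takes one orthogonalization of bounded size per cell, hence $O(N)$ operations.

We also use a standard property of Lipschitz domains. For $x\in\overline\Omega$ and $r>0$ there is a domain $U$ with $\Omega(x,r)\subset U\subset\Omega(x,Cr)$ on which the scaled Poincar\'e and Korn inequalities, and the inequality
\begin{equation}\label{eq:necas}
\min_{c\in\mathbb R}\|q-c\|_U\lesssim\sup_{\vvec\in H^1_0(U)^d}\frac{(q,\nabla\cdot\vvec)}{\|\nabla\vvec\|},
\end{equation}
hold with uniform constants \citep[see, e.g.,][]{DRS}. For small $r$ one takes a ball or the part of a cylinder below a Lipschitz graph, and otherwise $U=\Omega$.

\begin{lemma}\label{lem:vel}
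Every $\vvec\in V_h$ can be written as $\sum_\lambda c_\lambda\varphi_\lambda$, summed over all levels, with $|c_\lambda|\lesssim\|\D\vvec\|_{\Omega_\lambda}$.
\end{lemma}

\begin{proof}
Fix a large $C_1$. For each vertex $z$ of $\cT_j$, $j<L$, Korn's inequality gives a rigid motion $\rvec_{j,z}$ with
\[
h_j^{-1}\|\vvec-\rvec_{j,z}\|_{\Omega(z,C_1h_j)}+\|\nabla(\vvec-\rvec_{j,z})\|_{\Omega(z,C_1h_j)}\lesssim\|\D\vvec\|_{\Omega(z,Ch_j)} .
\]
Let $\vvec_j$ be the continuous piecewise linear function on $\cT_j$ whose value at $z$ is the orthogonal projection of $\rvec_{j,z}(z)$ onto $Y(z)$. Then
\[
\vvec=\Ih\vvec_0+\sum_{0<j<L}\Ih(\vvec_j-\vvec_{j-1})+(\vvec-\Ih\vvec_{L-1}).
\]
The nodal expansions of $\vvec_0$, of $\vvec_j-\vvec_{j-1}$ and of the last term define the $c_\lambda$.

Let $\lambda$ be attached to $T\in\cT_j$, $j\ge1$, and put $\delta=h_j^{1-d/2}\|\D\vvec\|_{\Omega_\lambda}$. All rigid motions that enter $c_\lambda$ approximate $\vvec$ on $T$. They therefore differ by $O(\delta)$ from one rigid motion $\rvec$, uniformly within distance $Ch_j$ of $T$. If one of the vertices $z$ involved lies on $\Gamma_i$, the trace inequality on a face in $\Gamma_i$ containing $z$ shows that $\rvec(z)$ is within $O(\delta)$ of $Y_i$. As there are finitely many subspaces $Y_i$, it is also within $O(\delta)$ of $Y(z)$. Hence all nodal values involved are within $O(\delta)$ of those of $\rvec$.

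Linear interpolation reproduces $\rvec$ and does not increase the maximum norm. For $j=L$, an inverse estimate also gives $|\vvec-\rvec|\lesssim\delta$ on $T$. Thus $|c_\lambda|\lesssim h_j^{d/2-1}\delta$, as claimed. On level $0$ we have $|c_\lambda|\lesssim\|\vvec\|+\|\D\vvec\|\lesssim\|\D\vvec\|$ by Korn's inequality in $\mathcal V$.
\end{proof}

For pairs of a stress and a pressure, let $\xi_\mu$ run through all the functions $(\chi_\mu,0)$ and $(0,\psi_\mu)$.

\begin{lemma}\label{lem:pres}
Let $q\in Q_h$, with zero mean if the flow is enclosed. Let $\bF\in\Sigma_L$ satisfy
\begin{equation}\label{eq:equil}
(\bF,\D\vvec)=(q,\nabla\cd\vvec)\qquad\forall\vvec\in V_h .
\end{equation}
Then the pair $(\bF-q\bI,q)$ can be written as $\sum_\mu c_\mu\xi_\mu$ with $|c_\mu|\lesssim\|\bF\|_{\Omega_\mu}$.
\end{lemma}

\begin{proof}
We localize an argument of \citet{Verfurth}. For $T\in\cT_h$,
\begin{equation}\label{eq:grad}
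h\|\nabla q\|_T\lesssim\|\bF\|_{\Omega(x_T,Ch)} .
\end{equation}
For MINI elements this follows by testing \eqref{eq:equil} with the bubble of $T$ times $\nabla q|_T$. For Taylor-Hood elements, test with the quadratic bubble of an edge not contained in $\partial\Omega$, times the unit tangent $\mathbf t$ of that edge. The derivative $\mathbf t\cdot\nabla q$ has the same value in all cells around the edge, so it obeys the bound. By Assumption~\ref{ass} and shape regularity, these derivatives control $\nabla q|_T$.

Let $r\ge h$, let $U$ be as in \eqref{eq:necas}, and extend $\vvec\in H^1_0(U)^d$ by zero. Let $\Pi\vvec\in V_h\cap H^1_0(\Omega)^d$ be its piecewise linear Scott-Zhang interpolant. Since $q$ is continuous,
\[
(q,\nabla\cdot\vvec)=(\bF,\D\Pi\vvec)-(\nabla q,\vvec-\Pi\vvec)\lesssim\|\bF\|_{\Omega(x,Cr)}\|\nabla\vvec\|,
\]
where we used \eqref{eq:grad}. Therefore
\begin{equation}\label{eq:localq}
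\min_{c\in\mathbb R}\|q-c\|_{\Omega(x,r)}\lesssim\|\bF\|_{\Omega(x,Cr)} .
\end{equation}

The stress coefficients are $(\bF-q\bI,\chi_\mu)$. On levels $j\ge1$ they do not change when a constant is subtracted from $q$, by \eqref{eq:orth}, so \eqref{eq:localq} bounds them. For the pressure, use the telescoping sum of Lemma~\ref{lem:vel}, with the mean of $q$ over $\Omega(z,C_1h_j)$ as nodal value. A coefficient of level $j\ge1$ is then bounded by a multiple of $\min_c\|q-c\|_{\Omega(x_T,Ch_j)}$, and \eqref{eq:localq} applies again. On level $0$ all coefficients are bounded by a multiple of $\|\bF\|+\|q\|$, and $\|q\|\lesssim\|\bF\|$ by \eqref{eq:lbb}.
\end{proof}

\subsection{An approximate inverse}

The next lemma will be applied once to each block.

\begin{lemma}\label{lem:inverse}
Let $X_0\subset\dots\subset X_L$ be spaces spanned by local families $\cX_j$. Let $\{\xi_\mu\}$ consist of one local family in $X_j$ for each $j$. Let $\cQ$ be a symmetric positive semidefinite bilinear form on $X_L$, put $K_{\mu\mu'}=\cQ(\xi_\mu,\xi_{\mu'})$, and let $m_\mu>0$. Suppose that on each level $j$:
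\begin{enumerate}[label=\upshape(\alph*)]
\item the members of $\cX_{j-1}$ and the $\xi_\mu$ of level $j$ are expressed in $\cX_j$ by given local matrices;
\item the numbers $\cQ(\xi_\mu,y)$, for $\mu$ of level $j$ and $y\in\cX_j$, form a given local matrix;
\item $\cQ(\xi_\mu,\xi_\mu)\lesssim n_j^5\kappa_Tm_\mu$ if $\mu$ is attached to $T\in\cT_j$.
\end{enumerate}
Then for each $\theta>1/2$ there is a symmetric positive definite matrix
\[
G\simeq\big(K+\diag(m_\mu)\big)^{-1}
\]
that can be set up and applied in $O(W_\theta(\nu))$ operations.
\end{lemma}

\begin{proof}
By rescaling the $\xi_\mu$ we may assume that $m_\mu=1$.

\emph{A diagonal bound.} By (a) and (b), the block of $K$ belonging to one level has boundedly many entries per row. Being positive semidefinite, it is bounded by a multiple of its diagonal. For any $y_0,\dots,y_L$ with sum $y$, the Cauchy-Schwarz inequality gives $\cQ(y,y)\le2\sum_jn_j^2\cQ(y_j,y_j)$. With (c) we obtain
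\begin{equation}\label{eq:diag}
\langle Kc,c\rangle\le\sum_\mu\rho_{T(\mu)}c_\mu^2,\qquad\rho_T=Cn_j^7\kappa_T\quad(T\in\cT_j),
\end{equation}
where $T(\mu)$ is the cell to which $\mu$ is attached.

Fix $1/2<\theta'<\theta$, and choose $\Lambda\ge2$ so large that $\ell=\lceil\sqrt{27\Lambda}\rceil\le\Lambda^{\theta'}$. For $i\ge0$ let $\cB_i$ be the set of cells, of all levels, with $\rho_T>\Lambda^i$. Let $\cB_{-1}$ be the set of all cells. These sets decrease and are eventually empty. Each contains the parents of its members, because $n_j$ and $\kappa_T$ do not decrease on passing to the parent. Let $K_i$ be the principal submatrix of $K$ for the indices attached to $\cB_i$.

\emph{Multiplication by $K_i$ costs $O(\#\cB_i)$ operations.} Let $c$ be supported on these indices, and let $y_j\in X_j$ be the sum of the $c_\mu\xi_\mu$ of level at most $j$. By (a), a coefficient vector of $y_j$ in $\cX_j$ is obtained locally from that of $y_{j-1}$ and from $c$. We compute only its entries within distance $a_1h_j$ of $\cB_i\cap\cT_j$. They depend on entries for $y_{j-1}$ within distance $(a_1+C)h_j$ of $\cB_i\cap\cT_{j-1}$, since $\cB_i$ contains parents. For a large fixed $a_1$ this distance is at most $a_1h_{j-1}$, so those entries are available.

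By (b) we then obtain $\cQ(\xi_\mu,y_j)$ for each $\mu$ attached to $\cB_i\cap\cT_j$. This applies the block lower triangular part $K_i^{\le}$ of $K_i$, including the diagonal blocks, in $O(\#\cB_i)$ elementary linear operations. Transposing these operations and reversing their order applies $(K_i^{\le})^\top$ at the same cost. Finally, $K_i$ is the sum of these two matrices minus the sparse diagonal blocks.

\emph{The recursion.} For $i\ge0$ put $H_i=K_i+\Lambda^iI$. By downward induction we construct symmetric matrices $G_i$ with
\begin{equation}\label{eq:ind}
\tfrac12H_i^{-1}\le G_i\le\tfrac32H_i^{-1},
\end{equation}
starting from the first empty $\cB_i$. Suppose that $G_i$ is given. Split a vector $c$ attached to $\cB_{i-1}$ as $c'+c''$, where $c'$ is its part on $\cB_i$. By \eqref{eq:diag}, $\langle Kc'',c''\rangle\le\Lambda^i|c''|^2$. The triangle inequality therefore gives
\[
\tfrac13\big(\langle Kc',c'\rangle+\Lambda^i|c|^2\big)\le\langle Kc,c\rangle+\Lambda^i|c|^2\le3\big(\langle Kc',c'\rangle+\Lambda^i|c|^2\big).
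\]
Let $\hat G_i$ act as $G_i$ on $c'$ and as $\Lambda^{-i}I$ on $c''$. It follows that
\begin{equation}\label{eq:hat}
\text{the eigenvalues of }\hat G_i(K_{i-1}+\Lambda^iI)\text{ lie in }[1/6,\,9/2].
\end{equation}

If $i\ge1$, the eigenvalues of $\hat G_iH_{i-1}$ thus lie in $[1/(6\Lambda),9/2]$. Define $G_{i-1}$ by $\ell$ steps of the Chebyshev iteration for $H_{i-1}$ on this interval, preconditioned by $\hat G_i$ and started from zero. It is symmetric. The error polynomial is bounded on the interval by
\[
2\exp\big(-2\ell/\sqrt{27\Lambda}\big)\le2e^{-2}<\tfrac12,
\]
so \eqref{eq:ind} holds for $i-1$. At the end we take $G=\hat G_0$, which is equivalent to $(K+I)^{-1}$ by \eqref{eq:hat}.

\emph{The cost.} One application of $G_{i-1}$ uses $\ell$ applications of $G_i$ and $O(\#\cB_{i-1})$ further operations. The total is therefore of order at most
\[
N+\sum_{i\ge0}\Lambda^{\theta'i}\,\#\cB_i\lesssim N+\sum_T\rho_T^{\theta'}\lesssim W_\theta(\nu),
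\]
by \eqref{eq:sum}. The same bound covers listing the sets $\cB_i$ and their neighbors.
\end{proof}

\subsection{Eigenvalue bounds}

\begin{theorem}[Eigenvalue and cost bounds]\label{thm:main}
Let Assumption~\ref{ass} hold and let $\theta>1/2$. Let $\nu>0$ be constant on each cell, and let $A$ be a symmetric finite element stiffness matrix with $\langle A\vvec,\vvec\rangle\simeq\|\nu^{1/2}\D\vvec\|^2$. There are symmetric positive definite matrices $\tilde A$ and $\tilde S$, whose inverses can be set up and applied in $O(W_\theta(\nu))$ operations, and constants $0<c\le C$ independent of $h$ and $\nu$, such that:
\begin{enumerate}[label=\upshape(\roman*)]
\item all eigenvalues of $\tilde A^{-1}A$ lie in $[c,C]$;
\item all eigenvalues of $\tilde S^{-1}S$ lie in $[c,C]$, except the simple zero eigenvalue of the constant pressure if the flow is enclosed.
\end{enumerate}
Consequently, for any consistent right-hand side of \eqref{eq:system} and any $0<\tau\le1/2$, the error measured by $(\langle Au,u\rangle+\langle S\pi,\pi\rangle)^{1/2}$ can be reduced by the factor $\tau$ in $O(W_\theta(\nu)\log(1/\tau))$ operations.
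\end{theorem}

\begin{proof}
By \eqref{eq:schur}, replacing $A$ by an equivalent matrix replaces $S$ by an equivalent one. For (i) and (ii) we may thus assume that $\langle A\vvec,\vvec\rangle=\|\nu^{1/2}\D\vvec\|^2$. We use the identity
\begin{equation}\label{eq:aux}
\big\langle(\Phi G\Phi^\top)^{-1}y,y\big\rangle=\min_{\Phi c=y}\langle G^{-1}c,c\rangle,
\end{equation}
valid for surjective $\Phi$ and symmetric positive definite $G$.

Proof of (i): For $\lambda$ of level $j$ put
\[
m_\lambda=n_j^{-2}\min_{\Omega_\lambda}\nu .
\]
By bounded overlap, the coefficients of Lemma~\ref{lem:vel} satisfy
\begin{equation}\label{eq:stable}
\sum_\lambda m_\lambda c_\lambda^2\lesssim\sum_jn_j^{-2}\|\nu^{1/2}\D\vvec\|^2\lesssim\langle A\vvec,\vvec\rangle .
\end{equation}
Apply Lemma~\ref{lem:inverse} to the spaces $V_j$, the functions $\varphi_\lambda$ and the form $(\nu\D\cdot,\D\cdot)$. The matrices in (b) are the Galerkin matrices of the levels, computed from fine to coarse in $O(N)$ operations. Condition (c) holds since
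\[
\|\nu^{1/2}\D\varphi_\lambda\|^2\lesssim\max_{\Omega_\lambda}\nu\le n_j^2\kappa_Tm_\lambda .
\]
Let $\Phi c=\sum c_\lambda\varphi_\lambda$ and $\tilde A^{-1}=\Phi G\Phi^\top$. By \eqref{eq:aux} and \eqref{eq:stable},
\[
\langle\tilde A\vvec,\vvec\rangle\simeq\langle A\vvec,\vvec\rangle+\min_{\Phi c=\vvec}\sum_\lambda m_\lambda c_\lambda^2\simeq\langle A\vvec,\vvec\rangle .
\]
The maps $\Phi$ and $\Phi^\top$ cost $O(N)$ operations.

Proof of (ii): On $\Sigma_L\times Q_h$ consider the quadratic form
\begin{equation}\label{eq:ls}
\cQ[\bsig,q]=\|\nu^{-1/2}(\bsig+q\bI)\|^2+\sum_\lambda\frac{(\bsig,\D\varphi_\lambda)^2}{m_\lambda}.
\end{equation}
For $\vvec\in V_h$, decomposed as in Lemma~\ref{lem:vel}, we have by \eqref{eq:stable}
\[
(q,\nabla\cdot\vvec)=(\bsig+q\bI,\D\vvec)-\sum_\lambda c_\lambda(\bsig,\D\varphi_\lambda)\lesssim\cQ[\bsig,q]^{1/2}\langle A\vvec,\vvec\rangle^{1/2}.
\]
Hence
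\begin{equation}\label{eq:SQ}
\langle Sq,q\rangle\lesssim\cQ[\bsig,q]\qquad\text{for every }\bsig\in\Sigma_L .
\end{equation}

We apply Lemma~\ref{lem:inverse} to the bilinear form of \eqref{eq:ls}, the spaces $X_j=\Sigma_j\times Q_j$ and the functions $\xi_\mu$ of Lemma~\ref{lem:pres}, with the weights
\[
m'_\mu=n_j^{-2}\min_{\Omega_\mu}\nu^{-1}.
\]
The family $\cX_j$ consists of the orthonormal bases on the aggregates and the pressure functions of level $j$, so (a) holds.

To check (b), let $\cQ_j$ be the form \eqref{eq:ls} with the sum restricted to $\lambda$ of level at least $j$. By \eqref{eq:orth}, $\cQ(\xi_\mu,\cdot)=\cQ_j(\xi_\mu,\cdot)$ for $\mu$ of level $j$. The matrix of $\cQ_j$ in $\cX_j$ is local, because the retained $\varphi_\lambda$ have supports of diameter $O(h_j)$. It is the Galerkin restriction of the matrix of $\cQ_{j+1}$ plus the terms of level $j$. All these matrices are therefore computed in $O(N)$ operations.

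To check (c), let $\mu$ be attached to $T\in\cT_j$. If $\varphi_\lambda$ has level at least $j$ and its support meets that of $\xi_\mu$, then $\Omega_\lambda\subset\Omega_T(a)$ by the choice of $a$. Thus $m_\lambda\ge n_j^{-2}\min_{\Omega_T(a)}\nu$. For a stress function, each of the $n_j$ levels in question contributes $\sum_\lambda(\chi_\mu,\D\varphi_\lambda)^2\lesssim\|\chi_\mu\|^2=1$. For a pressure function the sum in \eqref{eq:ls} vanishes. In both cases
\[
\cQ(\xi_\mu,\xi_\mu)\lesssim\frac{n_j^3}{\min_{\Omega_T(a)}\nu}\le n_j^5\kappa_Tm'_\mu .
\]

Let $G'$ be the resulting matrix, let $\Psi c$ be the pressure component of $\sum c_\mu\xi_\mu$, and put $\tilde S^{-1}=\Psi G'\Psi^\top$. By \eqref{eq:aux},
\begin{equation}\label{eq:St}
\langle\tilde Sq,q\rangle\simeq\min_{\Psi c=q}\Big(\cQ\Big[\sum_\mu c_\mu\xi_\mu\Big]+\sum_\mu m'_\mu c_\mu^2\Big).
\end{equation}
Together with \eqref{eq:SQ}, this gives $S\lesssim\tilde S$.

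Conversely, let $q\in Q_h$, with zero mean if the flow is enclosed. Let $\zvec\in V_h$ solve $(\nu\D\zvec,\D\vvec)=(q,\nabla\cdot\vvec)$ for all $\vvec\in V_h$, and put $\bF=\nu\D\zvec$. Then $\bF\in\Sigma_L$, since $\nu$ is cellwise constant, and \eqref{eq:equil} holds. For $\bsig=\bF-q\bI$ the sum in \eqref{eq:ls} vanishes, so
\[
\cQ[\bsig,q]=\|\nu^{-1/2}\bF\|^2=\langle Sq,q\rangle .
\]
The coefficients of Lemma~\ref{lem:pres} satisfy
\[
\sum_\mu m'_\mu c_\mu^2\lesssim\sum_jn_j^{-2}\|\nu^{-1/2}\bF\|^2\lesssim\langle Sq,q\rangle .
\]
Inserting them in \eqref{eq:St} gives $\langle\tilde Sq,q\rangle\lesssim\langle Sq,q\rangle$. For enclosed flow this holds on a subspace of codimension one, and (ii) follows from the min-max principle.

Finally, by (i) and (ii), the non-zero eigenvalues of the matrix in \eqref{eq:system}, preconditioned by $\diag(\tilde A,\tilde S)$, lie in two fixed intervals that exclude zero \citep{RW}. Preconditioned MINRES therefore needs $O(\log(1/\tau))$ steps.
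\end{proof}

\begin{remark}\label{rem:shell}
On the finest level, the pressure weights $m'_\mu$ form a lumped version of $M_\nu$. The recursion adds what $M_\nu$ misses, as the familiar example of a soft inclusion shows. Let $\nu=\kappa\ge1$ on the cells meeting a fixed spherical shell inside $\Omega$, let $\nu=1$ elsewhere, and let $h$ be small. Take $q=1$ inside the shell and $q=0$ outside, with a bounded gradient supported in the shell. For every rigid motion $\rvec$ we have $(q,\nabla\cdot\vvec)=-(\nabla q,\vvec-\rvec)$. Korn's inequality on the shell then gives $c_\nu^2\lesssim1/\kappa$. On the other hand, $W_\theta(\nu)\lesssim N(1+h\kappa^\theta)$, which is $O(N)$ up to $\kappa=h^{-1/\theta}$.
\end{remark}

\subsection{Estimating the cost $W_\theta(\nu)$}

We measure the roughness of a function $g$ at the scale of the mesh by
\[
\eta_r(g)=\inf_{\phi\in W^{1,r}(\Omega)}\big(\|g-\phi\|_{L^r}+h\|\nabla\phi\|_{L^r}\big).
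\]
This quantity is at most $\|g\|_{L^r}$, and it does not change when a constant is added to $g$.

\begin{proposition}\label{prop:cost}
Let $\nu>0$ be constant on each cell, and let $0<s\le\infty$.
\begin{enumerate}[label=\upshape(\roman*)]
\item Suppose that $\nu$ is comparable to a positive multiple of $g^{-\alpha}$, with $\alpha>0$ and $g>0$ cellwise constant. If $1\le r\le d$ and $\alpha\theta(1/r+1/s)<1$, then
\[
W_\theta(\nu)\lesssim N\big(1+\eta_r(g)\,\|g^{-1}\|_{L^s}\big)^{\alpha\theta}.
\]
\item If $0<t<\infty$ and $\theta(1/s+1/t)<1$, then
\[
W_\theta(\nu)\lesssim N\big(1+\|\nu\|_{L^s}\|\nu^{-1}\|_{L^t}\big)^{\theta}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $\phi\in W^{1,r}(\Omega)$ and $E=|g-\phi|+h|\nabla\phi|$. Let $T\in\cT_h$ meet $\Omega(x,h_j)$. The value $g|_T$ differs from the mean of $\phi$ on $T$ by at most $Ch^{-d/r}\|E\|_{L^r(T)}$. Pass from this mean to the mean on $\Omega(x,h_j)$ through the means on the sets $\Omega(x_T,h_i)$, $j\le i\le L$. By Poincar\'e's inequality, a step at scale $h_i$ changes the mean by at most $Ch_i^{1-d/r}\|\nabla\phi\|_{L^r(\Omega(x,Ch_j))}$. Since $r\le d$, we have $h_i^{1-d/r}\le h^{1-d/r}$. Thus the oscillation $o_j(x)$ of $g$ on $\Omega(x,h_j)$ satisfies
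\[
o_j(x)\lesssim n_jh^{-d/r}\|E\|_{L^r(\Omega(x,Ch_j))}.
\]
The maximum $b_j(x)$ of $1/g$ on the same set satisfies
\[
b_j(x)\lesssim h^{-d/s}\|g^{-1}\|_{L^s(\Omega(x,Ch_j))}.
\]
Fubini's theorem gives
\[
\|o_j\|_{L^r}\lesssim n_j(h_j/h)^{d/r}\|E\|_{L^r},\qquad\|b_j\|_{L^s}\lesssim(h_j/h)^{d/s}\|g^{-1}\|_{L^s}.
\]
Now $\kappa(x,h_j)\lesssim(1+o_j(x)b_j(x))^\alpha$. With $\vartheta=\alpha\theta(1/r+1/s)<1$, H\"older's inequality yields
\[
h_j^{-d}\int_\Omega\kappa(x,h_j)^\theta dx\lesssim h_j^{-d}+N\,n_j^{\alpha\theta}(h/h_j)^{d(1-\vartheta)}\big(\|E\|_{L^r}\|g^{-1}\|_{L^s}\big)^{\alpha\theta}.
\]
Since $h/h_j=2^{1-n_j}$, we can sum over $j$. It remains to take the infimum over $\phi$.

(ii) Apply (i) with $g=\nu^{-t}$, $\alpha=1/t$, $r=1$ and $s/t$ in place of $s$, and use $\eta_1(g)\le\|g\|_{L^1}$.
\end{proof}

In particular, if $\nu$ and $1/\nu$ are bounded in $L^s$ for some $s>1$, we may choose $1/2<\theta<s/2$. The cost is then $O(N)$, however the values of $\nu$ are arranged.

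\section{Results for Power-Law Fluids}\label{sec:ice}

We return to the law \eqref{eq:glen}. Let $\uvec_h^k$ be any MINI or Taylor-Hood velocity field, and let $e$ be the cellwise maximum of $|\D\uvec_h^k|$. If $\varepsilon=0$, we require $e>0$ on every cell, since otherwise $A$ is not defined. The viscosity may be unbounded inside a cell, but the matrix $A$ does not see this.

\begin{lemma}\label{lem:cell}
For both the Picard and the Newton method,
\[
\langle A\vvec,\vvec\rangle\simeq\|\bar\nu^{1/2}\D\vvec\|^2\quad\forall\vvec\in V_h,\qquad\bar\nu=\nu_0(\varepsilon+e)^{p-2}.
\]
\end{lemma}

\begin{proof}
The lower bound follows from \eqref{eq:newton} and $\nu(\D\uvec_h^k)\ge\bar\nu$. For the upper bound we use $\max_T|\D\vvec|^2\lesssim|T|^{-1}\|\D\vvec\|_T^2$ and $\nu(\D\uvec_h^k)\le\nu_0\varepsilon^{p-2}$. It then suffices to show, on cells with $e>0$, that
\begin{equation}\label{eq:neg}
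|T|^{-1}\int_T|\D\uvec_h^k|^{p-2}dx\lesssim e^{p-2}.
\end{equation}

For Taylor-Hood elements, some entry of $\D\uvec_h^k$ is an affine function with maximum modulus at least $e/d$. The set where its modulus is below $te$ has measure at most $Ct|T|$. As $2-p<1$, this gives \eqref{eq:neg}.

For MINI elements, $\D\uvec_h^k=\D_0+\sym(\yvec\otimes\nabla b)$ on $T$. Here $\D_0$ and $\yvec$ are constant, and $b=\zeta_0\cdots\zeta_d$ is the product of the barycentric coordinates. If $|\yvec|/h$ is below a small multiple of $e$, then $|\D\uvec_h^k|\ge e/2$ on $T$ and we are done. Otherwise, write the orthogonal projection of $\D_0$ onto $\{\sym(\yvec\otimes\zvec):\zvec\in\mathbb R^d\}$ as $-\sym(\yvec\otimes\zvec_0)$. Since $|\sym(\yvec\otimes\zvec)|\ge|\yvec||\zvec|/\sqrt2$,
\[
|\D\uvec_h^k|\gtrsim|\yvec||\nabla b-\zvec_0|\gtrsim e\,|\mathbf t\cdot\nabla b-\mathbf t\cdot\zvec_0|,
\]
where $\mathbf t$ is the edge vector from vertex $0$ to vertex $1$. For fixed $\zeta_2,\dots,\zeta_d$, the function $\mathbf t\cdot\nabla b$ is affine in $\zeta_1$ with slope $-2\zeta_2\cdots\zeta_d$. The integral of $|\D\uvec_h^k|^{p-2}$ with respect to $\zeta_1$ is thus at most $C(e\,\zeta_2\cdots\zeta_d)^{p-2}$. This is integrable in the remaining coordinates, and \eqref{eq:neg} follows.
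\end{proof}

\begin{theorem}[Linear cost for power-law fluids]\label{thm:ice}
Let Assumption~\ref{ass} hold, let $1<p<2$ and $\varepsilon\ge0$, and let \eqref{eq:system} be the Picard or Newton system at $\uvec_h^k$. Suppose that, for a number $R$, one of the following holds:
\begin{enumerate}[label=\upshape(\roman*)]
\item $\varepsilon>0$ and $\eta_1(|\D\uvec_h^k|^{p/2})\le R\,\varepsilon^{p/2}$;
\item $\|\D\uvec_h^k\|_{L^p}\|e^{-1}\|_{L^s}\le R$ for a fixed $s>p(2-p)/(3p-2)$;
\item $p>6/5$, $\min e>0$ and $\eta_2(|\D\uvec_h^k|^{p-1})\le R\,(\min e)^{p-1}$.
\end{enumerate}
Then there are preconditioners $\tilde A$ and $\tilde S$ with the eigenvalue bounds of Theorem~\ref{thm:main}, independent of $h$, $\varepsilon$, $\uvec_h^k$ and $R$, whose inverses can be set up and applied in at most $C_RN$ operations. The error in \eqref{eq:system} can be reduced by the factor $\tau\le1/2$ in at most $C_RN\log(1/\tau)$ operations. The constant $C_R$ depends on $R$, but not otherwise on $h$, $\varepsilon$ or $\uvec_h^k$.
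\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cell} and Theorem~\ref{thm:main}, it suffices to find $\theta>1/2$, depending only on $p$ and $s$, with $W_\theta(\bar\nu)\le C_RN$. For $\beta>0$ let $g$ be $\varepsilon^\beta$ plus the cellwise mean of $|\D\uvec_h^k|^\beta$. By the equivalence of quasi-norms on polynomials, $g\simeq(\varepsilon+e)^\beta$. Thus $\bar\nu\simeq\nu_0g^{-\alpha}$ with $\alpha=(2-p)/\beta$. Cellwise averaging is a contraction in $L^r$ and changes a function $\phi$ by at most $Ch\|\nabla\phi\|_{L^r}$ in that norm. Hence
\[
\eta_r(g)\lesssim\eta_r(|\D\uvec_h^k|^\beta).
\]
We apply Proposition~\ref{prop:cost}(i), writing $s'$ for its exponent $s$. A suitable $\theta$ exists whenever $\alpha(1/r+1/s')<2$.

In case (i), take $\beta=p/2$, $r=1$ and $s'=\infty$. Then $\alpha=2(2-p)/p<2$, and $\eta_1(g)\|g^{-1}\|_{L^\infty}\lesssim R$.

In case (ii), take $\beta=p$, $r=1$ and $s'=s/p$. The requirement is $(2-p)(1/p+1/s)<2$, which is the stated condition on $s$. Moreover $\eta_1(g)\|g^{-1}\|_{L^{s/p}}\lesssim R^p$.

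In case (iii), take $\beta=p-1$, $r=2$ and $s'=\infty$. The requirement is $(2-p)/(p-1)<4$, that is, $p>6/5$. Moreover $\eta_2(g)\|g^{-1}\|_{L^\infty}\lesssim R$.
\end{proof}

\begin{remark}[Condition (i) and natural regularity]
Let $\bV(\D)=(\varepsilon+|\D|)^{(p-2)/2}\D$. The \emph{natural regularity} of a solution is $\bV(\D\uvec)\in H^1$. Suppose that
\begin{equation}\label{eq:natural}
\|\bV(\D\uvec)-\bV(\D\uvec_h^k)\|+h\|\nabla\bV(\D\uvec)\|\le R_0h .
\end{equation}
Considering $|\D|\le\varepsilon$ and $|\D|>\varepsilon$ separately shows that $0\le|\D|^{p/2}-|\bV(\D)|\le\varepsilon^{p/2}$. The choice $\phi=|\bV(\D\uvec)|$ therefore gives
\[
\eta_1(|\D\uvec_h^k|^{p/2})\lesssim R_0h+\varepsilon^{p/2}.
\]
So (i) holds with $R\lesssim1+R_0$ for all $\varepsilon\ge h^{2/p}$, which for ice means $\varepsilon\ge h^{3/2}$. Nothing is assumed about the set where the strain rate vanishes, and $\D\uvec$ need not be bounded.

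For the no-slip problem, \eqref{eq:natural} is the known error bound for the discrete solution when $\bV(\D\uvec)\in H^1$ and $\pi\in W^{1,p/(p-1)}$ \citep{BBDR}. It then also holds for every iterate within $O(h)$ of the discrete solution in the same distance.
\end{remark}

\begin{remark}[Conditions (ii) and (iii)]
These conditions do not restrict $\varepsilon$. For ice, (ii) asks for bounded energy and a bound on $\int_\Omega e^{-s}dx$ for one $s>4/9$. It requires no smoothness.

Condition (iii) is suited to flows such as the slab, where the unregularized stress $\nu_0|\D\uvec|^{p-1}$ vanishes linearly at the surface. It holds if $|\D\uvec_h^k|^{p-1}$ is within $O(h)$ in $L^2$ of a function bounded in $H^1$, and $e^{p-1}\gtrsim h$ on every cell. Such a lower bound is natural for MINI elements. For the discrete solution with constant $\mathbf f$, testing the momentum equation with a bubble gives $\nu_0e^{p-1}\gtrsim h|\mathbf f-\nabla\pi_h|$ on each cell, for every $\varepsilon$.
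\end{remark}

\section{Summary and Conclusion}\label{sec:summary}

We have constructed preconditioners for both blocks of the variable-viscosity Stokes system, discretized by Taylor-Hood or MINI elements on quasi-uniform meshes. Their eigenvalue bounds hold for every cellwise constant viscosity, and at every Picard or Newton iterate of a power-law fluid for which the system is defined. No weighted \emph{inf-sup} or Korn inequality is used. The viscosity enters only through the cost, as a sum of local contrasts.

For ice, the cost is linear at first-order accurate iterates for solutions of natural regularity, provided that $\varepsilon\ge h^{3/2}$. For smaller $\varepsilon$ we need a lower bound on the strain rate, as in Theorem~\ref{thm:ice}(ii) or (iii). We have not shown that every gravity-driven flow satisfies one of these conditions.

The constants depend on the domain and on shape regularity, so strongly anisotropic extruded meshes are not covered. They have not been optimized, and the method has not been tested numerically. Where $c_\nu$ is of order one, $M_\nu$ remains the simpler choice for the Schur complement. The present construction gives a work bound for the whole linear system that does not depend on that being the case.

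\end{document}
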